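# The Approximability of Two-Party Gerrymandering on Weighted Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gerrymandering problem, a vertex-weighted graph is divided into $k$ connected districts, of unrestricted size, so that a given party wins as many as possible. We determine how well this can be done in polynomial time for two parties on planar graphs, assuming P ≠ NP. Suppose the best division wins $w$ districts, and let

$$g(k,w)=\max_{j=1,2,\dots}\ \min\left\{\left\lfloor\frac{k-1}{j}\right\rfloor,\ \left\lfloor\frac{jw+1}{j+1}\right\rfloor\right\}.$$

For every fixed $\epsilon>0$, we win $(1-\epsilon)g(k,w)$ districts in polynomial time. This holds for arbitrary weights, on planar graphs and on all graphs excluding a fixed minor. Conversely, for every pair $k\ge w\ge2$, winning $g(k,w)+1$ districts is NP-hard on planar graphs. In particular, the approximation threshold is exactly $2$.

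For two parties on general graphs we give an $O(n^{1/3})$-approximation, which matches the exponent of the known lower bound. With three parties, the weighted planar problem admits no approximation even when the optimum is large, and deciding whether one district can be won is NP-hard even with unit weights.

## 1 Introduction

A party that controls redistricting can often win many more seats than its votes would suggest. Finding its best map is NP-hard, but that is little protection if a nearly best map is easy to find. The relevant question is quantitative: if some map gives the party $w$ of the $k$ seats, how many can it obtain efficiently?

Dippel, Dupré la Tour, Niu, Roy and Vetta [9] began the study of this question on planar graphs, whose vertices represent counties. They gave a constant factor approximation when the number of candidates is fixed, the optimum is large, and every county has weight one. Their proof shrinks winning districts to single vertices, and it depends on the unit weights. In the weighted model, one heavy county may have to carry many hostile neighbors.

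We answer the question for two parties and arbitrary weights. The answer is an explicit function of $k$ and $w$.

### 1.1 The Gerrymandering Model

We use the model of Cohen-Zemach, Lewenberg and Rosenschein [5], as formulated in [9]. The input is a connected graph $G=(V,E)$ on $n$ vertices and an integer $k$ with $2\le k\le n$. Each vertex $v$ has a color (its candidate) and a positive integer weight $wt(v)$, written in binary.

A *district* is a nonempty connected set of vertices. It is *winning* if blue has strictly more weight in it than every other color, and *losing* otherwise. A *$(k,w)$-partition* divides $V$ into exactly $k$ districts, at least $w$ of them winning. The largest feasible $w$ is $w_{OPT}$. As in the approximation results of [9], district sizes are not constrained.

With two candidates, blue and red, the *margin* $\mu(v)$ is $wt(v)$ for a blue vertex and $-wt(v)$ for a red one. A district $D$ wins exactly when $\mu(D)=\sum_{v\in D}\mu(v)\ge1$. Our algorithms work for any integer margins, so they also cover counties containing voters of both parties.

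### 1.2 Our Contribution

Let $g$ be as in the abstract. Note that $\lceil w/2\rceil\le g(k,w)\le w$ for $w\le k$, and that $g(k,k)=\lceil k/2\rceil$.

**Algorithms.** For two candidates and any fixed $\epsilon>0$, we win at least $(1-\epsilon)g(k,w_{OPT})$ districts in polynomial time on planar graphs, and more generally on graphs excluding a fixed minor (Theorem 4.1). This gives a $(2+\epsilon)$-approximation with no assumption on the weights or on the size of the optimum. When $w_{OPT}$ is bounded by a constant, we win $g(k,w_{OPT})$ districts on every graph (Theorem 2.1).

**Hardness.** For every fixed pair $k\ge w\ge2$, it is NP-hard to distinguish $w_{OPT}=w$ from $w_{OPT}\le g(k,w)$. This holds for two candidates on planar graphs with polynomially bounded weights (Theorem 3.1). Hence no ratio below $2$ is possible, however large the optimum, unless P = NP.

These results are easiest to read in terms of seat shares. If the optimal share is $\sigma=w/k$, then $g(k,w)$ is within one seat of $kf(\sigma)$, where

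$$f(\sigma)=\max_{j\ge1}\min\left\{\frac1j,\ \frac{j\sigma}{j+1}\right\}.$$

So $f$ is the best share that can be guaranteed efficiently. It is a staircase with infinitely many plateaus.

| optimal share $\sigma$ | $[\frac34,1]$ | $[\frac12,\frac34]$ | $[\frac49,\frac12]$ | $[\frac13,\frac49]$ | $[\frac5{16},\frac13]$ | $\cdots$ |
|---|---|---|---|---|---|---|
| attainable share $f(\sigma)$ | $\frac12$ | $\frac23\sigma$ | $\frac13$ | $\frac34\sigma$ | $\frac14$ | $\cdots$ |

A party that could win three quarters of the seats can efficiently obtain nearly half. Yet for even $k$, obtaining a majority is NP-hard even for a party that could win every seat.

**Beyond two candidates and planar graphs.** Both restrictions matter.

- With three candidates on weighted planar graphs, it is NP-hard to distinguish $w_{OPT}\ge k-1$ from $w_{OPT}=0$. Deciding whether $w_{OPT}\ge1$ is NP-hard even with unit weights (Theorem 3.3). This settles the first open problem of [9]: finding one winning district is polynomial for two candidates and NP-hard for three.
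- For two candidates on general weighted graphs, we give an $8n^{1/3}$-approximation (Theorem 5.1). The exponent is optimal, by the $n^{1/3-\epsilon}$ hardness in [9].

### 1.3 Background and Related Work

The closest work is [9]. For two candidates on unweighted planar graphs, it wins $\lfloor w_{OPT}/(6+\epsilon)\rfloor$ districts. It also gives an exact algorithm for bounded treewidth, polynomial weights and a fixed number of candidates. Its planar inapproximability theorem uses an unbounded number of candidates. We know of no earlier approximation guarantee for weighted planar graphs.

Ito et al. [15] proved hardness for two candidates and two districts on $K_{2,n}$. This corresponds to the case $k=w=2$ of Theorem 3.1, with binary weights. Bentert et al. [1] solved the two-candidate problem on trees and proved weak NP-hardness there for three candidates. Parameterized results appear in [10, 14]. Dharangutte et al. [7] and Chen et al. [4] approximate a different problem, packing districts of prescribed composition, in which uncovered vertices need not form districts.

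We use several existing ideas. Making a fractional assignment acyclic is the rounding step of Lenstra, Shmoys and Tardos [17]. Choosing winners of low degree in a spanning tree comes from [9], as does attaching many leaves to a vertex to fix its votes. Our decomposition adapts Frederickson's divisions [11]. The analysis of local search by separators is due to Chan and Har-Peled [3] and Mustafa and Ray [18]; see [2] for minor-free graphs. Problems similar to that of Lemma 3.2 are known to be hard on planar graphs [13, 16], and we prove the version we need.

## 2 A Polynomial Time Algorithm for a Bounded Number of Winning Districts

In this section there are two candidates and $G$ is any connected graph.

**Theorem 2.1.** *For every fixed $w\ge1$ there is a polynomial time algorithm that, given a two-candidate instance having a $(k,w)$-partition, finds a $(k,g(k,w))$-partition.*

The algorithm rounds a relaxation in which each winning district is represented by one vertex and the rest of the graph is shared fractionally. First we show that the number of districts can be adjusted.

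**Lemma 2.2.** *Suppose we are given a partition into $k'$ districts, $s$ of them winning. In polynomial time we can find a partition into exactly $k$ districts with*

1. *at least $s$ winning districts, if $k'\le k$;*
2. *at least $(1-2\theta)s-1$ winning districts, if $k'\le(1+\theta)k$.*

*Proof.* A district with at least two vertices can be split by removing a leaf of a spanning tree. If the district wins, so does one of its two parts. This proves (1).

For (2), we merge districts while there are more than $k$. If two losing districts are adjacent, merge them. Otherwise, suppose there are currently $k''>k$ districts, of which $s'\le s$ win. Every losing district is adjacent to a winning one.

- If $k''\ge2s'$, some winning district has at least $(k''-s')/s'\ge k''/(2s')$ losing neighbors. Merge it with all of them.
- If $k''<2s'$, merge any two adjacent districts.

Each of these two operations removes at least $k/(2s)$ districts. Each loses at most one win, because a union of winning districts wins. So at most $\lceil2\theta s\rceil$ wins are lost. Finish by applying (1). ∎

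### 2.1 Plans

Let $T\subseteq V$ be nonempty. The *pieces* of $T$ are the components of $G-T$. A piece $C$ has a nonempty neighborhood $N(C)\subseteq T$ and a *deficit* $d(C)=\max\{0,-\mu(C)\}$.

A *plan* consists of a set $T$ of *anchors*, a set $L$ of *conceded* pieces of $T$, and a probability vector $(x_{C,t})_{t\in N(C)}$ for each piece $C\notin L$. We require

$$\sum_{C\notin L}x_{C,t}\,d(C)\le\mu(t)-1\qquad\text{for all }t\in T,\tag{1}$$

where $x_{C,t}=0$ for $t\notin N(C)$. We call $x_{C,t}d(C)$ the *load* that $C$ puts on $t$. The shares of a piece need not correspond to any actual division of it.

**Lemma 2.3.** *If there is a $(k,w)$-partition with $w\ge1$, then there is a plan with exactly $w$ anchors and at most $k-w$ conceded pieces.*

*Proof.* While some winning district can be split into two winning districts, split it. Afterwards at least $w$ districts win and at most $k-w$ lose.

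Take a spanning tree of a winning district $D$. Each tree edge has exactly one winning side. Orient the edge toward that side, and let $t$ be a sink of the oriented tree. The components of the tree minus $t$, called the *branches* of $t$, have nonpositive margins. Their deficits sum to $\mu(t)-\mu(D)\le\mu(t)-1$.

Let $T$ contain one such sink from each winning district. Every branch and every losing district lies within a piece of $T$. Concede the pieces that contain a losing district. Any other piece is a union of branches, and we put the deficit of each branch on its own anchor. Pieces of deficit zero are shared arbitrarily. This is a plan with at least $w$ anchors and at most $k-w$ conceded pieces.

It remains to remove an anchor $t$, when $|T|\ge2$, without increasing $|L|$. Removing $t$ merges it with its adjacent pieces into one piece $C^*$. If one of those pieces was conceded, concede $C^*$. Otherwise let $y_u$ be the total load that those pieces put on anchor $u$. Since $y_t<\mu(t)$,

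$$-\mu(C^*)\le\sum_{u\in T}y_u-\mu(t)\le\sum_{u\ne t}y_u.$$

Every $u\ne t$ with $y_u>0$ is adjacent to $C^*$. So $d(C^*)$ can be shared without increasing the load on any anchor. ∎

A plan is *reduced* if the bipartite graph of pairs $(C,t)$ with $x_{C,t}>0$ is a forest. Any plan can be reduced in polynomial time without changing $T$ or $L$. First give each unconceded piece of deficit zero wholly to one neighbor. Then, while there is a cycle, alternately raise and lower the loads along it until one vanishes.

The next procedure finds plans with few anchors.

> **Algorithm 1: Completion**
>
> **Input:** a nonempty set $Q\subseteq V$, a set $X$ of pieces of $Q$, and a number $\ell_A$ for each nonempty $A\subseteq Q$.
>
> 1. Concede the pieces in $X$.
> 2. For each $A$, concede the $\ell_A$ remaining pieces with neighborhood $A$ that have the largest deficits.
> 3. Solve the linear system (1) for $x$. If it is feasible, output a reduced plan.

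**Observation 2.4.** *Suppose some plan with anchors $Q$ concedes $X$ and, for each $A$, exactly $\ell_A$ further pieces with neighborhood $A$. Then Algorithm 1 outputs such a plan.*

Indeed, feasibility depends only on the total unconceded deficit for each neighborhood $A$, and Step 2 minimizes all of these totals.

### 2.2 Rounding a Plan

In a reduced plan, the *core* $K_t$ consists of the anchor $t$ and all pieces $C$ with $x_{C,t}=1$. By (1), the cores are disjoint winning districts. An unconceded piece that belongs to no core is *split*.

**Lemma 2.5.** *Given a reduced plan with $w$ anchors and $\ell$ conceded pieces, we can compute nonnegative integers $(\delta_t)_{t\in T}$ with $\sum_t\delta_t\le2w+\ell-2$ and the following property. For every $S\subseteq T$, the cores $K_t$ with $t\in S$, together with the components of the rest of $G$, form at most $1+\sum_{t\in S}\delta_t$ districts.*

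*Proof.* Suppose there are $m$ split pieces. Contract every core, conceded piece and split piece to a node. This gives a connected graph on $w+\ell+m$ nodes. The edges $CK_t$ with $C$ split and $x_{C,t}>0$ form a forest in this graph. Extend it to a spanning tree $F$, and let $\delta_t$ be the degree of $K_t$ in $F$.

Root $F$ at a core. Every split piece has degree at least two, so it has a child. The cores therefore have at most $(w+\ell+m-1)-m$ children in total. Exactly $w-1$ cores have a parent. Hence $\sum_t\delta_t\le2w+\ell-2$.

Delete the edges of $F$ incident to the cores chosen by $S$. At most $1+\sum_{t\in S}\delta_t$ subtrees remain. Each is either a chosen core or a connected subset of the rest of $G$. ∎

We will choose the anchors with the smallest $\delta_t$. For integers $\delta_1\le\dots\le\delta_w$, and integers $j\ge1$ and $1\le s\le w$,

$$\delta_1+\dots+\delta_s\le\max\Big\{js,\ \sum_{i=1}^w\delta_i-(j+1)(w-s)\Big\}.\tag{2}$$

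The first term applies if $\delta_s\le j$, and the second applies otherwise. Also, by the definition of $g$, an integer $s$ satisfies $s\le g(k,w)$ exactly when, for some integer $j\ge1$,

$$js\le k-1\qquad\text{and}\qquad(j+1)(w-s)\ge w-1.\tag{3}$$

*Proof of Theorem 2.1.* Run Algorithm 1 with $X=\emptyset$, for every set $Q$ of size $w$ and all numbers $\ell_A$ with sum at most $k-w$. There are $n^{O(2^w)}$ runs. By Lemma 2.3 and Observation 2.4, one of them succeeds.

Lemma 2.5 then gives $\sum_t\delta_t\le k+w-2$. By (2) and (3), the $g(k,w)$ smallest values $\delta_t$ sum to at most $k-1$. The corresponding cores are winning districts in a partition into at most $k$ districts. Apply Lemma 2.2(1). ∎

## 3 On the Hardness of Winning More Districts

We now show that Theorem 2.1 cannot be improved by a single district.

**Theorem 3.1.** *Fix any $k\ge w\ge2$. For two candidates on planar graphs with polynomially bounded weights, it is NP-hard to distinguish $w_{OPT}=w$ from $w_{OPT}\le g(k,w)$.*

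The degree of the polynomial bounding the weights depends on $w$. With binary weights, the reduction is also polynomial in $k$, so $k$ and $w$ may grow polynomially with the input.

### 3.1 A Planar Gadget

We reduce from vertex cover on planar graphs, which is NP-hard [12]. In polynomial time, a planar graph can be drawn without crossings so that its vertices lie on a line and each edge crosses the line at most once [8]. Replace each such crossing point by two consecutive vertices joined by an edge. This subdivides the original edge twice, which raises the vertex cover number by exactly one.

So we may assume that we are given an integer $\tau$ and a graph $J$ whose vertices $v_1,\dots,v_m$ lie on a line, where $m\ge2$ and $1\le\tau\le m$. Each edge is an *upper* or a *lower* arc, and no two arcs cross. The question is whether $J$ has a vertex cover of size at most $\tau$.

The gadget $\Gamma$ is built as follows.

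- **Chain.** There are vertices $p_0,\dots,p_{2m}$, with $a=p_0$ and $z=p_{2m}$. For $1\le i\le2m$, an upper vertex $u_i$ and a lower vertex $\bar u_i$ are each adjacent to $p_{i-1}$ and $p_i$. The vertices $\bar u_1,\bar u_3,\dots,\bar u_{2m-1}$ are *costly*.
- **Conflicts.** These are pairs of vertices, not edges. The upper conflicts are $\{u_{2i-1},u_{2i}\}$ for every $i$, and $\{u_{2i-1},u_{2j-1}\}$ for every upper edge $v_iv_j$. The lower conflicts are $\{\bar u_{2i},\bar u_{2j}\}$ for every lower edge $v_iv_j$. Viewed as intervals, two conflicts on the same side are either nested or share at most an endpoint.
- **Guards.** Each conflict $e$ has a *guard* vertex $r_e$. It is adjacent to those vertices on the side of $e$ that lie in the closed interval $e$ and are not strictly inside a smaller conflict nested in $e$.
- **Outer vertex.** A vertex $b$ is adjacent to every upper or lower vertex that is not strictly inside a conflict on its side.

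To see that $\Gamma$ is planar, draw the conflicts as noncrossing arcs. Place each guard in the face just inside its arc, place $b$ in the outer face, and erase the arcs. Let $\nu=|V(\Gamma)|$.

A *route* is a connected set that contains $a$ and $z$ and avoids $b$ and all guards. Its *cost* is its number of costly vertices.

**Lemma 3.2.**

1. *If $J$ has a vertex cover of size at most $\tau$, there is a route $A$ of cost at most $\tau$ with $\Gamma-A$ connected.*
2. *If $A$ is a route and $\Gamma-A$ is connected, then $A$ contains no conflict.*
3. *If a route of cost at most $\tau$ contains no conflict, then $J$ has a vertex cover of size at most $\tau$.*

*Proof.* (1) Put every $p_i$ in $A$. Add $\bar u_{2i-1},u_{2i}$ if $v_i$ is in the cover, and add $u_{2i-1},\bar u_{2i}$ otherwise. This route has cost at most $\tau$ and contains no conflict.

Thus each conflict $e$ has an endpoint outside $A$. That endpoint joins $r_e$ to the guard of the smallest conflict properly containing $e$, or to $b$ if there is none. So every guard is connected to $b$ in $\Gamma-A$. Every upper or lower vertex is adjacent to a guard or to $b$, so $\Gamma-A$ is connected.

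(2) A route contains every $p_i$. Suppose it also contains the conflict $e$. Consider the vertices strictly inside $e$ on its side, together with the guards of $e$ and of the conflicts nested in $e$. All outside neighbors of this set belong to $A$. So $A$ separates $r_e$ from $b$.

(3) A route contains $u_i$ or $\bar u_i$ for each $i$. Let $Y=\{v_i:\bar u_{2i-1}\in A\}$, so $|Y|\le\tau$. If $v_i\notin Y$, then $u_{2i-1}\in A$. Hence $u_{2i}\notin A$, and so $\bar u_{2i}\in A$. An edge with both ends outside $Y$ would therefore give a conflict contained in $A$. ∎

### 3.2 The Lower Bound for Two Candidates

We join $w$ blue vertices by copies of $\Gamma$. The difficulty is that giving up one district frees votes, which might make the other copies easy. To prevent this we use two scales of weights, which grow in opposite directions along the sequence of copies.

*Proof of Theorem 3.1.* Let $j_0=\lfloor(k+w-2)/w\rfloor\ge1$. Choose $\delta_1,\dots,\delta_w\in\{j_0,j_0+1\}$ with sum $k+w-2$, giving the smaller value first to the indices $1$ and $w$. Set

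$$c_i=\delta_i-[i>1]-[i<w],$$

where brackets denote indicators. If $j_0=1$, at most two of the $\delta_i$ equal $1$. So in all cases $c_i\ge0$, and $\sum_ic_i=k-w$.

**Construction.** There are blue vertices $t_1,\dots,t_w$. For $2\le i\le w$, add a copy $\Gamma_i$ of $\Gamma$ with $b=t_{i-1}$ and $a=t_i$. Attach $c_i$ leaves to each $t_i$. All vertices other than the $t_i$ are red. The graph is planar, since planar graphs have been glued at cut vertices.

For $i=w,w-1,\dots,2$, define

$$\lambda_i=\nu+\sum_{l=i+1}^w(\tau\lambda_l+\nu+\rho_l).$$

In $\Gamma_i$, costly vertices weigh $\lambda_i$, guards weigh $(\tau+1)\lambda_i$, and the other red vertices except $z$ weigh $1$. The number $\rho_i$ is the total weight of the red vertices of $\Gamma_i$ other than $z$. Put $\rho_{w+1}=0$.

Next let $wt(t_1)=\nu+\rho_2$, and for $i=2,\dots,w$ let

$$W_i=\sum_{l<i}wt(t_l),\qquad wt(t_i)=W_i+\tau\lambda_i+\nu+\rho_{i+1}.$$

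The vertex $z$ of $\Gamma_i$ weighs $W_i$. Each attached leaf weighs $\sum_lwt(t_l)$, so no winning district contains one. All weights are at most $\nu^{O(w)}$.

**If $J$ has a vertex cover of size at most $\tau$.** In each $\Gamma_i$, give the route of Lemma 3.2(1) to the district of $t_i$ and its complement to the district of $t_{i-1}$. The route has red weight less than $W_i+\tau\lambda_i+\nu$, and the complement has red weight at most $\rho_i$. So all $w$ of these districts win. The attached leaves form the other $k-w$ districts. There are only $w$ blue vertices, so $w_{OPT}=w$.

**If $J$ has no such cover.** Take a partition into $k$ districts with $s$ wins. Since $g(k,w)\ge1$, we may assume $s\ge2$. The blue vertices in any district are consecutive.

*Claim.* Let $D$ be a winning district with blue vertices $t_i,\dots,t_j$, where $i\ge2$. Then the district $D'$ containing $t_{i-1}$ loses, or one of $\Gamma_i,\dots,\Gamma_j$ contains an all-red district.

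Suppose not. Then $D$ contains all of $\Gamma_{i+1},\dots,\Gamma_j$, and $\Gamma_i$ is divided between $D$ and $D'$. Both parts of $\Gamma_i$ are connected, because $\Gamma_i$ meets the rest of the graph only in $t_{i-1}$ and $t_i$. The district $D'$ wins with blue weight at most $W_i$, so the vertex $z$ of $\Gamma_i$ lies in $D$.

Let $y$ be the red weight of $D\cap\Gamma_i$. Then

$$\begin{aligned}
0<\mu(D)&\le\sum_{l=i}^j(W_l+\tau\lambda_l+\nu+\rho_{l+1})-\sum_{l=i+1}^j(W_l+\rho_l)-y\\
&=W_i+\tau\lambda_i+\nu+\sum_{l=i+1}^j(\tau\lambda_l+\nu)+\rho_{j+1}-y\\
&\le W_i+(\tau+1)\lambda_i-y.
\end{aligned}$$

So the red vertices of $D\cap\Gamma_i$ other than $z$ weigh less than $(\tau+1)\lambda_i$ in total. Hence $D\cap\Gamma_i$ is a route of cost at most $\tau$ with connected complement. This contradicts Lemma 3.2(2) and (3), and proves the claim.

The claim assigns a losing district to every winning district that does not contain $t_1$. These losing districts are distinct. None of them is an attached leaf, and none contains $t_w$. In addition, every leaf attached to a winning district is a district by itself.

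Write $t_{i(D)},\dots,t_{j(D)}$ for the blue vertices of $D$. Summing over the winning districts,

$$\begin{aligned}
k&\ge[t_w\text{ is in a losing district}]+\sum_D\Big(1+[i(D)>1]+\sum_{l=i(D)}^{j(D)}c_l\Big)\\
&=1+\sum_D\Big([i(D)>1]+[j(D)<w]+\sum_{l=i(D)}^{j(D)}c_l\Big).
\end{aligned}$$

If $j(D)<w$, the term of $D$ in the last sum is at least $\delta_{i(D)}$. If $j(D)=w$, then $i(D)>1$ because $s\ge2$, and the term is at least $\delta_w$.

So some $s$ of the numbers $\delta_i$ sum to at most $k-1$, and the other $w-s$ sum to at least $w-1$. Therefore $j_0s\le k-1$ and $(j_0+1)(w-s)\ge w-1$. By (3), $s\le g(k,w)$. ∎

### 3.3 Lower Bounds for Three Candidates

**Theorem 3.3.** *For three candidates on planar graphs, the following problems are NP-hard.*

1. *Deciding whether $w_{OPT}\ge1$, with unit weights and $k=2$.*
2. *Distinguishing $w_{OPT}\ge k-1$ from $w_{OPT}=0$, with polynomially bounded weights and any fixed $k\ge2$.*

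*Proof.* The colors are blue, red and green. For a set of vertices, let $x$ be blue's lead over red and $y$ its lead over green. A district wins exactly when both leads are positive.

(1) Make each vertex of $\Gamma$ the first vertex of its own pendant path. Color the path as in the table, with the blue vertices first.

| vertex of $\Gamma$ | blue | red | green | $(x,y)$ |
|---|---|---|---|---|
| $a$ | $\tau+1$ | $0$ | $\tau+1$ | $(\tau+1,0)$ |
| $z$ | $1$ | $1$ | $0$ | $(0,1)$ |
| costly | $0$ | $1$ | $0$ | $(-1,0)$ |
| $b$ or a guard | $0$ | $\tau+1$ | $0$ | $(-\tau-1,0)$ |
| any other | $1$ | $1$ | $1$ | $(0,0)$ |

Suppose one of the two districts avoids $\Gamma$. Then it is a final segment of a path. Either it has no blue vertex, or its leads are at most those of the whole path. In both cases it loses. The other district contains at least two whole paths of $b$ or guards. It has $x\le(\tau+1)+1-2(\tau+1)\le0$, so it also loses.

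If both districts meet $\Gamma$, each path lies in the district of its first vertex. By the table, a district then wins exactly when it meets $\Gamma$ in a route of cost at most $\tau$. Lemma 3.2 completes the reduction.

(2) For each conflict, add $k$ extra guards adjacent to its two endpoints, drawn along its arc. Take $k-1$ copies of this graph and identify their vertices $b$. The result is planar. Assign leads to its vertices as follows:

- $y_z=k\nu$, and $y_v=-k$ for every other vertex;
- $x_a=(2\tau+1)k\nu$;
- $x_v=-2k\nu$ for costly vertices, and $x_v=-k$ for the remaining chain vertices;
- $x_v=-k(x_a+1)$ for $b$ and all guards.

To realize these leads, color $v$ blue, give it weight $\max\{1,x_v,y_v\}$, and attach the required numbers of red and green leaves of weight one.

If $J$ has a vertex cover of size at most $\tau$, take the route of Lemma 3.2(1) in each copy, together with its leaves. Both of its leads are at least $k\nu-k(\nu-1)>0$. The rest of the graph is connected, so $w_{OPT}\ge k-1$.

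Conversely, let $A$ be the set of blue vertices in a winning district. It is connected. The district omits at most $k-1$ leaves attached to $A$, so $\sum_{v\in A}x_v>-k$ and $\sum_{v\in A}y_v>-k$. The first inequality excludes $b$ and all guards, so $A$ lies in one chain. The two inequalities then force $A$ to contain $a$ and $z$ and to have cost at most $\tau$. If $A$ contained a conflict, its $k$ extra guards would lie in $k$ further districts, which is impossible. Lemma 3.2(3) now gives a vertex cover of size at most $\tau$. ∎

## 4 A Tight Approximation for Planar Graphs

**Theorem 4.1.** *Fix $h$ and $0<\epsilon<1$. For two candidates on $K_h$-minor-free graphs with arbitrary weights, there is a polynomial time algorithm that finds a partition into $k$ districts with at least $(1-\epsilon)g(k,w_{OPT})$ winning districts.*

Planar graphs are $K_5$-minor-free. Combining this theorem with Theorem 3.1 for even $k=w$ gives the threshold.

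**Corollary 4.2.** *For every $\epsilon>0$, two-candidate gerrymandering on weighted planar graphs has a $(2+\epsilon)$-approximation. Unless P = NP, it has no $(2-\epsilon)$-approximation, even when $w_{OPT}$ exceeds any given constant.*

We can no longer enumerate the anchors, so the algorithm has three phases. It builds a polynomial-size catalogue of winning districts, selects disjoint members of the catalogue by local search, and corrects the number of districts. The analysis of the first two phases uses the following lemma.

For nonempty $Z\subseteq V$, let $G_Z$ be obtained from $G$ by contracting each piece of $Z$ to a vertex.

**Lemma 4.3.** *For every $h$ and $0<\gamma\le1$ there is an integer $R=R(h,\gamma)$ with the following property. If $G$ is $K_h$-minor-free and $\emptyset\ne Z\subseteq V$, then $V(G_Z)$ is a union of sets $V_1,\dots,V_m$ such that every edge lies within some $V_i$. Moreover, writing $\partial_i=V_i\cap\bigcup_{l\ne i}V_l$,*

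$$|(Z\cap V_i)\cup\partial_i|\le R\ \text{ for all }i,\qquad\beta:=\sum_i|\partial_i|\le\gamma|Z|.$$

*Proof.* Mark the vertices of $Z$. They form a vertex cover of $G_Z$. A subgraph with a vertex cover of size $q$ has no grid minor of side greater than $\sqrt{2q+1}$. Every $K_h$-minor-free graph of treewidth $t$ has a grid minor of side $\Omega_h(t)$ [6].

So a subgraph with $q\ge1$ marked vertices has treewidth $O_h(\sqrt q)$. It therefore has a separator of size at most $\alpha\sqrt q$, where $\alpha=\alpha(h)$, with at most $2q/3$ marked vertices strictly on either side.

Let $R=\lceil(80\alpha/\gamma)^2\rceil$. Start with $V(G_Z)$, and split any set with $q>R$ marked vertices along such a separator. Put the separator in both new sets and mark it in both. The new marked counts satisfy

$$q/4\le q_1,q_2\le3q/4,\qquad q\le q_1+q_2\le q+2\alpha\sqrt q.$$

In particular, $\sqrt{q_1}+\sqrt{q_2}\ge q/\sqrt{3q/4}\ge1.15\sqrt q$.

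We claim that the separators produced from a set with $q\ge R/4$ marked vertices have total size at most $20\alpha(q/\sqrt R-\sqrt q/2)$. For $q\le R$ there are no separators, and the bound is nonnegative. For $q>R$, induction bounds the total by

$$\alpha\sqrt q+20\alpha\Big(\frac{q+2\alpha\sqrt q}{\sqrt R}-0.575\sqrt q\Big)\le20\alpha\Big(\frac q{\sqrt R}-\frac{\sqrt q}2\Big),$$

using $\sqrt R\ge80\alpha$.

Every vertex of $\partial_i$ is marked in the final set $V_i$, which gives the first bound. A vertex in $p\ge2$ final sets lies in $p-1\ge p/2$ separators. Hence $\beta\le40\alpha|Z|/\sqrt R\le\gamma|Z|$. ∎

Call $I_i=V_i\setminus\partial_i$ the *interior* of $V_i$, and call the vertices of $\bigcup_i\partial_i$ *boundary vertices*. All neighbors of $I_i$ lie in $V_i$. Consequently:

$$\text{a connected set that meets }V_i\text{ either lies in }I_i\text{ or meets }\partial_i.\tag{4}$$

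For the rest of this section, let $\eta=\epsilon/10$ and $R=R(h,\eta)$. For a family $\mathcal A$ of disjoint districts, let $\kappa(\mathcal A)$ be the number of components of $G-\bigcup\mathcal A$. Thus $\mathcal A$ defines a partition into $|\mathcal A|+\kappa(\mathcal A)$ districts.

**Phase I: The catalogue.** Run Algorithm 1 on every input with $|Q|\le R$, $|X|\le R$ and all $\ell_A\le n$. Let $\mathcal D$ be the set of all cores of all resulting plans. It has polynomial size, and its members are winning districts.

For each $K\in\mathcal D$, record a set $Q(K)$ from which it arose. Then $|Q(K)|\le R$, and $K$ consists of one vertex of $Q(K)$ and some pieces of $Q(K)$.

**Lemma 4.4.** *If there is a $(k,w)$-partition with $w\ge1$, then there is a disjoint family $\mathcal B\subseteq\mathcal D$ with*

$$(1-2\eta)g(k,w)\le|\mathcal B|\le k,\qquad|\mathcal B|+\kappa(\mathcal B)\le(1+\eta)k.$$

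*Proof.* Take the plan $(T,L,x)$ of Lemma 2.3. Apply Lemma 4.3 with $Z=T$ and $\gamma=\eta$, so $\beta\le\eta w$. Let $Q_i=T\cap I_i$ and $T'=\bigcup_iQ_i$. Put $q=|T\setminus T'|\le\beta$.

Fix $i$ with $Q_i\ne\emptyset$. Let $X_i$ be the set of pieces of $Q_i$ that contain a vertex of $T$. Viewed in $G_T$, such a piece meets $V_i$, because it is adjacent to $Q_i$. It does not lie in $I_i$, so by (4) it meets $\partial_i$. Hence $|X_i|\le R$.

The other pieces of $Q_i$ are exactly the pieces $C$ of $T$ with $N(C)\subseteq Q_i$. Call these pieces *local* to $i$. Restricting $(T,L,x)$ to them and conceding $X_i$ gives a plan with anchors $Q_i$. By Observation 2.4, Phase I computed a reduced plan $P_i$ with anchors $Q_i$ that concedes $X_i$ and concedes as many local pieces as $L$ does.

Now form a plan with anchors $T'$. Treat the pieces local to $i$ as $P_i$ does, and concede every other piece of $T'$. This plan is reduced, and all its cores belong to $\mathcal D$.

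A nonlocal piece of $T'$ either contains a vertex of $T\setminus T'$, or is a piece of $T$ with neighbors in two different sets $Q_i$. In the second case it is a boundary vertex of $G_T$. So the new plan has $w-q$ anchors and at most $k-w+q+\beta$ conceded pieces. Lemma 2.5 gives

$$\sum_{t\in T'}\delta_t\le2(w-q)+(k-w+q+\beta)-2\le k+w-2+\beta.$$

Let $s=g(k,w)-q$. Since $g(k,w)\ge w/2$, we have $s\ge(1-2\eta)g(k,w)>0$. By (3), some $j$ satisfies $js\le k-1$ and $(j+1)\big((w-q)-s\big)\ge w-1$. By (2), the $s$ smallest values $\delta_t$ sum to at most $k-1+\beta$. Let $\mathcal B$ consist of the corresponding cores. Then $|\mathcal B|+\kappa(\mathcal B)\le k+\beta\le(1+\eta)k$. ∎

**Phase II: Local search.** The search tries to keep the number of uncovered components small. A quadratic penalty keeps the number of chosen districts near a target $s$. Define

$$\gamma=\eta^3/100,\qquad R'=R(h,\gamma/R),\qquad s_0=16R'/\eta^3.$$

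> **Algorithm 2: Local Search**
>
> **Input:** the catalogue $\mathcal D$ and an integer $s$ with $1\le s\le k$.
>
> 1. Let $\Lambda=k/(\eta s)^2$ and $\Psi(\mathcal A)=\kappa(\mathcal A)+\Lambda(s-|\mathcal A|)^2$.
> 2. Start with $\mathcal A=\emptyset$.
> 3. While removing at most $R'$ members of $\mathcal A$ and adding at most $R'$ members of $\mathcal D$ can give a disjoint family with smaller $\Psi$, make such a change.
> 4. Output $\mathcal A$.

The function $\Psi$ takes at most $(n+1)^2$ values, so the search runs in polynomial time.

**Lemma 4.5.** *Let $s_0\le s\le k$. Suppose some disjoint family $\mathcal B\subseteq\mathcal D$ has $|\mathcal B|=s$ and $s+\kappa(\mathcal B)\le(1+\eta)k$. Then the output of Algorithm 2 satisfies*

$$|\mathcal A|\ge(1-\eta)s,\qquad|\mathcal A|+\kappa(\mathcal A)\le(1+3\eta)k.$$

*Proof.* Put $e=s-|\mathcal A|$. From $\Lambda e^2\le\Psi(\emptyset)=1+\Lambda s^2$ we get $|e|\le2s$, and so $|\mathcal A|\le3s$.

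Let $Z$ be the union of the sets $Q(K)$ over $K\in\mathcal A\cup\mathcal B$. Then $|Z|\le4Rs$. For each such $K$, every piece of $Z$ lies within a piece of $Q(K)$, so it is contained in $K$ or disjoint from $K$. We may therefore work in $G_Z$. Apply Lemma 4.3 with parameter $\gamma/R$, so that $\beta\le4\gamma s$.

For each $i$, let $\mathcal B_i$ consist of the members of $\mathcal B$ contained in $I_i$. Obtain $\mathcal A_i$ from $\mathcal A$ by removing the $a_i$ members that meet $V_i$ and adding the $b_i$ members of $\mathcal B_i$. The family $\mathcal A_i$ is disjoint. By (4), each member removed or added contains a vertex of $(Z\cap V_i)\cup\partial_i$. Hence $a_i,b_i\le R'$, and local optimality gives

$$\Psi(\mathcal A_i)\ge\Psi(\mathcal A).\tag{5}$$

*The change in cardinality.* By (4) and disjointness,

$$|\mathcal A|\le\sum_ia_i\le|\mathcal A|+\beta,\qquad s-\beta\le\sum_ib_i\le s.$$

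With $\Delta_i=b_i-a_i$, it follows that

$$\Big|\sum_i\Delta_i-e\Big|\le2\beta,\qquad\sum_i\Delta_i^2\le R'\sum_i(a_i+b_i)\le8R's.\tag{6}$$

*The change in the number of components.* For a family $\mathcal F$, let $\kappa_i(\mathcal F)$ count the uncovered components contained in $I_i$. This number depends only on which vertices of $V_i$ are covered. By (4),

$$\kappa(\mathcal F)-\beta\le\sum_i\kappa_i(\mathcal F)\le\kappa(\mathcal F).$$

Let $\mathcal B'=\bigcup_i\mathcal B_i$. It omits at most $\beta$ members of $\mathcal B$, and uncovering a connected set adds at most one component. Thus $\kappa(\mathcal B')\le\kappa(\mathcal B)+\beta$.

The components left uncovered by $\mathcal A_i$ are of three kinds.

- Exactly $\kappa_i(\mathcal B')$ of them lie in $I_i$, because $\mathcal A_i$ and $\mathcal B'$ cover the same vertices of $V_i$.
- At most $|\partial_i|$ of them meet $\partial_i$.
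- The rest avoid $V_i$.

We claim that a component $Y$ of the third kind is also a component left uncovered by $\mathcal A$. Suppose $Y$ met a removed member $K$. Follow a path in $K$ from $Y$ to its first vertex in $V_i$. That vertex lies in $\partial_i$, so the whole path is uncovered by $\mathcal A_i$. Then $Y$ meets $V_i$, a contradiction. Hence $Y$ is uncovered by $\mathcal A$. Its neighbors lie outside $I_i$ and are covered by $\mathcal A_i$, so they are covered by $\mathcal A$. This proves the claim.

There are therefore at most $\kappa(\mathcal A)-\kappa_i(\mathcal A)$ components of the third kind. So $\kappa(\mathcal A_i)-\kappa(\mathcal A)\le\kappa_i(\mathcal B')-\kappa_i(\mathcal A)+|\partial_i|$. Summing over $i$ gives

$$\sum_i\big(\kappa(\mathcal A_i)-\kappa(\mathcal A)\big)\le\kappa(\mathcal B)-\kappa(\mathcal A)+3\beta.\tag{7}$$

*Combining the bounds.* Passing from $\mathcal A$ to $\mathcal A_i$ changes the penalty by $\Lambda(\Delta_i^2-2e\Delta_i)$. Sum (5) over $i$ and use (6) and (7):

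$$0\le\kappa(\mathcal B)-\kappa(\mathcal A)+3\beta+\Lambda\big(8R's-2e^2+4\beta|e|\big).$$

Since $\beta\le4\gamma s$, $|e|\le2s$ and $s_0\le s\le k$, this yields

$$\kappa(\mathcal A)+2\Lambda e^2\le\kappa(\mathcal B)+12\gamma k+\Big(\frac{8R'}s+32\gamma\Big)\frac k{\eta^2}\le\kappa(\mathcal B)+\eta k.$$

The right side is at most $2k$, so $e^2\le k/\Lambda=(\eta s)^2$. Hence $|\mathcal A|\ge(1-\eta)s$, and

$$|\mathcal A|+\kappa(\mathcal A)\le s+\eta s+\kappa(\mathcal B)+\eta k\le(1+3\eta)k.\qquad∎$$

**Phase III: Correcting the number of districts.** Run Algorithm 2 for every $s\le k$, and apply Lemma 2.2 to each resulting partition. Also run the algorithm of Theorem 2.1 for every $w\le\min\{k,4s_0\}$. Return the best partition found.

*Proof of Theorem 4.1.* Let $w=w_{OPT}$ and $g=g(k,w)$. If $w=0$ there is nothing to prove, and if $1\le w\le4s_0$ then Theorem 2.1 applies.

Otherwise, the family of Lemma 4.4 has size $s\ge(1-2\eta)g\ge w/4>s_0$. By Lemma 4.5 and Lemma 2.2 with $\theta=3\eta$, the number of winning districts is at least

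$$(1-6\eta)(1-\eta)(1-2\eta)g-1\ge(1-9\eta)g-1\ge(1-\epsilon)g.$$

The last step uses $g\ge s_0\ge1/\eta$. ∎

## 5 A Tight Exponent for General Graphs

Dippel et al. [9] proved that two-candidate gerrymandering on general graphs has no $n^{1/3-\epsilon}$-approximation unless P = NP, even with unit weights. Plans give an upper bound with the same exponent.

**Theorem 5.1.** *For two candidates on general graphs with arbitrary weights, there is a polynomial time $8n^{1/3}$-approximation.*

*Proof.* By trying all values, we may assume that $w=w_{OPT}\ge1$ is known. For a vertex $t$ with $\mu(t)\ge1$, let $p(t)$ be the least number of pieces conceded by a plan whose only anchor is $t$. It is computed by conceding the pieces of largest deficit first.

Given $T\subseteq V$, join two vertices of $T$ if they are adjacent in $G$ or adjacent to a common piece of $T$. The resulting graph is connected. Let $F_T$ be a spanning tree of it.

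Consider the plan of Lemma 2.3, with anchors $T$. For $t\in T$, at most $\deg_{F_T}(t)$ components of $G-t$ contain another anchor. Every other component is a piece of $T$ with neighborhood $\{t\}$, so it is conceded or loaded wholly on $t$. Therefore $\sum_{t\in T}p(t)\le2w+(k-w)\le2k$.

Let $U$ consist of $w$ vertices of positive margin with the smallest values $p(t)$. Then $\sum_{t\in U}p(t)\le2k$ as well. For $t\in U$, let $K_t$ consist of $t$ and those pieces of $U$ with neighborhood $\{t\}$ that the optimal one-anchor plan for $t$ does not concede. The sets $K_t$ are disjoint winning districts.

For each piece of $U$ with at least two neighbors, fix two of them. For $S\subseteq U$, let $m(S)$ count the pieces whose two fixed neighbors both lie in $S$.

Consider the components of $G-\bigcup_{t\in S}K_t$. At most $1+\sum_{t\in S}\deg_{F_U}(t)$ of them meet $U$, since each component of $F_U-S$ lies within one of them. The others are pieces of $U$ with all their neighbors in $S$, and there are at most $\sum_{t\in S}p(t)+m(S)$ of these. So we obtain a partition into at most $1+\varphi(S)$ districts, where

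$$\varphi(S)=\sum_{t\in S}\big(1+p(t)+\deg_{F_U}(t)\big)+m(S).$$

Let $S$ be a uniformly random subset of $U$ of size $s=\lfloor(w/10)\sqrt{k/n}\rfloor$. Then

$$\mathbb E\,\varphi(S)\le\frac sw\cdot5k+\Big(\frac sw\Big)^2n\le\frac k2+\frac k{100}<k.$$

The method of conditional expectations finds such a set with $\varphi(S)\le k-1$. Lemma 2.2(1) then gives a $(k,s)$-partition. Theorem 2.1 also gives a $(k,1)$-partition.

The better of the two has at least $\max\{1,(w/20)\sqrt{k/n}\}$ winning districts. Since $w\le k$, the approximation ratio is at most

$$\min\{k,\ 20\sqrt{n/k}\}\le(400n)^{1/3}<8n^{1/3}.\qquad∎$$

## 6 Conclusion

For two parties on weighted planar graphs, and assuming P ≠ NP, the number of seats that can be guaranteed in polynomial time is $g(k,w_{OPT})$, up to a factor $1-\epsilon$. Three questions remain.

First, the exponent in the running time of Theorem 4.1 grows quickly with $1/\epsilon$. Can it be made independent of $\epsilon$? Second, our hard instances have cut vertices and unbounded treewidth. What replaces the staircase $f$ on triangulations, or on graphs of bounded treewidth with binary weights? Third, the winning districts in those instances have very small relative margins. How much more can be guaranteed when the optimal map wins its districts by a fixed percentage?
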